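\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\CC}{\mathbb C}

\title{The bias distribution of output error pseudo-linear regression
at high model order, for plants with a diffusive part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018, B.~Vau and H.~Bourl\`es proposed a quadratic criterion for the bias of
pseudo-linear regression (PLR), and inferred that PLR fits high frequencies better than
prediction error methods (PEM). We compute the error itself, frequency by frequency, as the
model order $n$ grows. The plant combines rational dynamics with a diffusive element satisfying
Szeg\H{o}'s condition. The loop is open or closed, and the excitation and regressor filters are
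rational and minimum phase. In measure and on the exponential scale, the error at any stable
stationary point of output error PLR is $\exp(-n\min\{g(e^{i\omega}),f_n\})$. Here $g$ is an
explicit Green function, and $f_n$ describes an error floor created by the zeros of the filters.
PEM gives $e^{-n\gamma}$ with $\min g<\gamma<\max g$, and the 2018 criterion always gives
$e^{-ng}$. Without a floor, PLR therefore beats PEM exponentially on a band. For purely diffusive
low-pass plants, one slow controller pole can make it exponentially worse over the whole
frequency range.
\end{abstract}

\section{Introduction}

When the model set does not contain the plant, one wants to know at which frequencies the
identified model will be wrong. For PEM, this is usually read from the weighted criterion that
the limit model minimizes \cite{WL,KL}. PLR algorithms, such as the open- and closed-loop output
error schemes OLOE and CLOE \cite{LLMK}, stop instead at a zero of a correlation function. Vau
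and Bourl\`es \cite{VB18} associated a criterion with them, the variance of an equivalent
prediction error (EPE), whose weight favours high frequencies. They have since pointed out that
it is exact only when the plant is in the model set \cite{VB26a}. They also report there that,
by \cite{VB26b}, it remains approximately valid when the bias is small in a suitable sense. For
undermodelled plants in open loop, stationary points are known to exist \cite{RMA}, and for a
white input they interpolate the plant at the mirror images of their poles \cite{Reg}. To our
knowledge, the size of their error at a given frequency has not been determined.

We determine it at high model order, on the exponential scale, for plants with a continuum of
real modes, such as thermal or viscoelastic processes. Section 3 shows that the error is the
larger of two terms. One is an explicit profile that depends only on the range of these modes.
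The other is a flat floor caused by zeros of the excitation spectrum or of the regressor filter.
We bound the floor from above in general, and from both sides for purely diffusive plants under
a generic condition. Section 4 computes the errors of PEM and of the EPE minimizer. The EPE
criterion turns out to predict the profile exactly and to miss the floor, so it can be wrong by
an exponential factor while the bias tends to zero. Section 5 extends the floor-free law to
stable plants with finitely many arbitrary branch points. Section 6 gives an example in which
the injection point of the excitation decides whether PLR has any advantage over PEM.

The tools come from rational approximation, in particular orthogonality with varying weights
\cite{GL,ST}. Our profile solves an equilibrium problem of Nikishin type. Such problems also
govern Cauchy biorthogonal polynomials, for which a related fixed-point argument is used in
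\cite{GRL}. Like \cite{VB18}, we study stationary points and make no claim about the convergence
of the recursion.

\section{Output error schemes and their limit models}

Let $z$ be the forward shift, $\D$ the open unit disc and $\T$ the unit circle. Polynomials and
rational functions have real coefficients. A rational function is \emph{stable} if it is proper
with poles in $\D$. For a polynomial $P$, put $P^\#(z)=z^{\deg P}P(1/z)$. The data satisfy
\[
y=Gu+v,\qquad Su=-Ry+z^kLw ,
\]
where $S$ is monic of degree $k$, $\deg R\le k$, $w$ is a unit white noise, and $v$ is a
stationary noise uncorrelated with $w$. The open loop is $R=0$, $S=1$. A white excitation added
at the plant input corresponds to $L=z^{-k}S$. The regressor is filtered by $F$, with $F=1$ for
OLOE and CLOE. We assume the following.

\begin{itemize}
\item[(A1)] $G=H_1G_0+H_2$, where $H_1\ne0$ is stable, $H_2$ is rational and strictly proper
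with no pole on $\T$, and
\[
G_0(z)=\int_E\frac{d\mu(x)}{z-x},\qquad
\int_a^b\frac{\log\mu'(x)\,dx}{\sqrt{(x-a)(b-x)}}>-\infty .
\]
Here $\mu$ is a finite positive measure on $E=[a,b]$, with $-1<a<b<1$. The inequality is
Szeg\H{o}'s condition. The plant is \emph{purely diffusive} if $G=G_0$.

\item[(A2)] With $\Delta=S+RG$, both $1/\Delta$ and $G/\Delta$ are holomorphic on $|z|\ge1$. The
filters $L,F$ are stable, $L(\infty)=F(\infty)=1$, and
\[
L(z)F(z)=M(1/z)/U(1/z),\qquad M(0)=U(0)=1,
\]
where $M,U$ are coprime polynomials and $M$ has no zero in $\D$ and only simple zeros on $\T$.
\end{itemize}
We put $p=\deg M$ and $W=z^kMLS$.

A model of order $n$ is $\widehat G=B/A$, with $A$ monic of degree $n$ and $\deg B<n$. It is
\emph{admissible} if $P=AS+BR$ has all its zeros in $\D$. The predictor generates
$\widehat y=(B/P)z^kLw$ and $\widehat u=(A/P)z^kLw$, and the regressor is
\[
\phi(t)=[-\widehat y(t),\dots,-\widehat y(t-n+1),\ \widehat u(t),\dots,\widehat u(t-n+1)]^T .
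\]
The prediction error is $\varepsilon=y-\widehat y=Xw+(S/\Delta)v$, where
\begin{equation}\label{X}
X=\frac{z^kLS}{\Delta}\,\chi,\qquad \chi=\frac{AG-B}{P}.
\end{equation}
Since $\Delta A-R(AG-B)=P$, we also have
\begin{equation}\label{chi}
\frac AP=\frac{1+R\chi}{\Delta},\qquad G-\widehat G=\frac{\Delta\chi}{1+R\chi}.
\end{equation}
Three kinds of models are compared.
\begin{itemize}
\item A \emph{PLR model} is an admissible solution of $\mathbf E[\varepsilon(t+1)\,F\phi(t)]=0$.
The Appendix shows that one exists for every large $n$ if $S,L,F$ have no zero in $|z|\ge1$.
Uniqueness is not needed.
\item A \emph{PEM model} is an admissible model whose norm $\|X\|_{L^2(\T)}$ is at most twice
the infimum. This covers every minimizer of $\mathbf E[\varepsilon^2]$.
\item An \emph{EPE model} minimizes the criterion of \cite{VB18}, which reads here
\[
J(A,B)=\int_{-\pi}^{\pi}|AG-B|^2\,|LF/\Delta|^2\,d\omega .
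\]
\end{itemize}
A sequence of models has \emph{bias exponent} $\mathcal E$ if
$\frac1n\log|G-\widehat G_n|+\mathcal E\to0$ in measure on $\T$. A larger exponent means a
smaller error. The order $n$ may run over any infinite set of integers. The constants $C$, and
those implied by $\asymp$, do not depend on $n$.

\section{Bias distribution of PLR algorithms}

\subsection{The profile}

Define $\xi(z)$ by $z=\frac{a+b}2+\frac{b-a}4(\xi+\xi^{-1})$ and $|\xi|\le1$. Let $\mathcal D$ be
the interior of the Jordan curve $\{1/\xi(z):z\in\T\}$, and $\mathcal G$ its Green function with
pole at $0$. Put
\[
g(z)=\mathcal G(\xi(z)),\qquad g^\#(z)=g(1/z)+\log|z|,\qquad h=2g-g^\# .
\]
As $\mathcal D$ is symmetric about the real axis and contains $\overline\D$, the function $g$ is
continuous and positive on $\CC$. It depends only on $a$ and $b$. Section 6 gives it in closed
form.

\begin{lemma}\label{Lg}
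There are a constant $\ell$ and a probability measure $\lambda$ on $E$ such that
\begin{equation}\label{pot}
g(z)=\ell+\int\log|z-x|\,d\lambda(x).
\end{equation}
One has $h=0$ on $E$, $h>0$ off $E$, $h=g$ on $\T$, and $h(1/z)<h(z)$ for $|z|>1$. The function
$g(e^{i\omega})$ is not constant. It is strictly increasing on $[0,\pi]$ if $a\ge0$.
\end{lemma}

\begin{proof}
The function $g$ is harmonic off $E$ and $g-\log|z|$ is bounded at infinity. Hence $g^\#$ is
harmonic near $\overline\D$, and it equals $g$ on $\T$. For $|z|\le1$ let
$g_1(z)=\mathcal G(1/\xi(z))$. The sum $g+g_1$ is invariant under $\xi\mapsto1/\xi$, so it is
harmonic in $\D$. It equals $g$ on $\T$, so $g+g_1=g^\#$ and $h=g-g_1$.

Thus $h$ vanishes on $E$, and it is positive on $\overline\D\setminus E$ by the minimum
principle. It follows that $g=(g^\#+h)/2$ is subharmonic across $E$, and Riesz's theorem gives
\eqref{pot}. For $|z|\ge1$, \eqref{pot} yields $g\ge g^\#$. The remaining claims on $h$ follow
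from $h\ge g$ and $h(z)-h(1/z)=3(g-g^\#)(z)+\log|z|$.

If $g$ were constant on $\T$, it would equal $\ell+\log|z|$ off $E$, contradicting its
continuity at $0$. Finally, $|e^{i\omega}-x|$ increases on $[0,\pi]$ when $x>0$.
\end{proof}

\subsection{Stationarity as an orthogonality relation}

From now on a PLR model of order $n$ is written in lowest terms, with $m=\deg A\le n$. This
changes neither its admissibility nor any signal. Put $\Pi=UP^\#$. This polynomial has no zero in
$\overline\D$ and is positive on $E$.

\begin{lemma}\label{Lstat}
Assume (A2) and $n\ge k+\deg U$. For a PLR model,
\begin{equation}\label{split}
MX=Z+c,
\end{equation}
where $c$ is a polynomial of degree less than $p$, and $Z/\Pi$ is holomorphic on $|z|\ge1$ and
$O(z^{-n-m-1})$ at infinity. If $p=0$, then $c=0$.
\end{lemma}

\begin{proof}
By B\'ezout's identity, the entries of $F\phi(t-1)$ span the signals $z^{k-n}(N/P)LFw$ with
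$\deg N<n+m$. By Parseval's formula, stationarity means
\[
\oint_\T \frac{MX}{\Pi}\,z^j\,dz=0,\qquad 0\le j<n+m .
\]
The function $X$ is holomorphic on $|z|\ge1$ and vanishes at infinity. Let $c$ be the polynomial
part of $MX$ at infinity, and $Z=MX-c$. Collect the principal parts of $Z/\Pi$ at the zeros of
$\Pi$ into $N_*/\Pi$, with $\deg N_*<\deg\Pi$, and put $Z_*=(Z-N_*)/\Pi$.

Since $(c+N_*)/\Pi$ is holomorphic on $\overline\D$, stationarity gives $Z_*=O(z^{-n-m-1})$. As
$\deg\Pi\le n+m$, the polynomial $N_*=Z-\Pi Z_*$ vanishes at infinity. It is therefore zero.
\end{proof}

We shall use Szeg\H{o}'s inequality. Let $\Psi\ge0$ be continuous on $\overline\CC$, with
$\log\Psi$ subharmonic on $\overline\CC\setminus E$. Then, on each compact set disjoint from $E$,
\begin{equation}\label{sz}
\Psi(z)^2\le C\int\Psi^2\,d\mu ,
\end{equation}
with $C$ independent of $\Psi$. Indeed, the harmonic measure $\omega_z$ has a density comparable
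to the arcsine density, and Jensen's inequality gives
$2\log\Psi(z)\le\log\int\Psi^2d\mu-\int\log(\mu'/\omega_z')\,d\omega_z$.

\begin{lemma}\label{Lorth}
Fix an integer $\kappa\ge0$. Let $\Pi_n$ and $Q_n\ne0$ be polynomials of degree at most
$n+\kappa$, with $\Pi_n>0$ on $E$ and $\int x^jQ_n\,d\mu/\Pi_n=0$ for $0\le j<n-\kappa$. Put
\[
s_n^2=\int\frac{Q_n^2\,d\mu}{\Pi_n},\qquad
\rho_n(z)=\int\frac{Q_n(x)\,d\mu(x)}{\Pi_n(x)(z-x)} .
\]
There are zero-free holomorphic functions $\Lambda_n$ on $\CC\setminus E$, with a pole of order
$n$ at infinity and continuous boundary modulus $|\Lambda_n|^2=\Pi_n$ on $E$, such that
$|\Pi_n/\Lambda_n^2|\le|\xi|^{n-\kappa}$. The sequences
\[
\alpha_n=Q_n/(s_n\Lambda_n),\qquad \beta_n=\rho_n\Lambda_n/s_n
\]
are locally bounded in $\CC\setminus E$, and neither has a subsequence tending to zero.
\end{lemma}

\begin{proof}
By the Fej\'er--Riesz theorem, $\Pi_n=d(\xi)d(1/\xi)$, where $d$ is a polynomial of degree at
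most $n+\kappa$ with no zero in $|\xi|\le1$. Take $\Lambda_n=\xi^{-n}d(\xi)$. The bound on
$\Pi_n/\Lambda_n^2$ holds because $\xi^{n+\kappa}d(1/\xi)/d(\xi)$ is a Blaschke product.
Inequality \eqref{sz} with $\Psi=|\xi^\kappa\alpha_n|$ bounds $\alpha_n$.

For $n>3\kappa$, the function
\[
T=\xi^{\kappa-n}d(\xi)+\xi^{n-\kappa}d(1/\xi)
 =\xi^\kappa\Lambda_n\bigl(1+\xi^{-2\kappa}\Pi_n/\Lambda_n^2\bigr)
\]
is a polynomial in $z$ of degree $n-\kappa$, and $T^2\le4\Pi_n$ on $E$. Orthogonality to
$(T(z)-T(x))/(z-x)$ and the Cauchy--Schwarz inequality give
\[
|T(z)\rho_n(z)|=\Bigl|\int\frac{TQ_n\,d\mu}{\Pi_n\,(z-x)}\Bigr|
\le\frac{2s_n\sqrt{\mu(E)}}{\operatorname{dist}(z,E)} .
\]
This bounds $\beta_n$. Finally, $\frac1{2\pi i}\oint\alpha_n\beta_n\,dz=1$ on a contour around
$E$, so neither factor can tend to zero.
\end{proof}

\subsection{Expression of the bias distribution}

For a sequence of PLR models put $f_n=-\frac1n\log\|c\|$, where $c$ is the polynomial in
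\eqref{split} and $\|c\|$ is the Euclidean norm of its coefficients. Thus $f_n=+\infty$ when
$p=0$.

\begin{theorem}\label{T1}
Under (A1) and (A2), every sequence of PLR models satisfies
\[
\frac1n\log|G-\widehat G_n|+\min\{g,f_n\}\longrightarrow0\quad\text{in measure on }\T,
\]
and
\[
\liminf f_n\ \ge\ f_-:=\min\{h(\zeta):M(\zeta)=0\}\ >0 .
\]
In particular, the bias exponent is $g$ if $p=0$ or if $f_-\ge\max_\T g$.
\end{theorem}

\begin{proof}
It suffices to prove the claims along a subsequence of an arbitrary subsequence. We omit the
index $n$ where possible.

\emph{1) Orthogonality.} Write $H_j=N_j/N_0$ and $L=L_1/L_0$ as ratios of polynomials, with
$N_0,L_0$ monic and without zeros on $\T$. Put $Q_*=WA-cRP$. From \eqref{X} and \eqref{split},
\begin{equation}\label{lin}
P\Delta Z=Q_*G-(WB+cSP),\qquad WP=\Delta Q_*-R\,P\Delta Z .
\end{equation}
For a fixed large $\kappa$, the polynomial $Q=L_0N_1Q_*$ has degree at most $m+\kappa$, and
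\begin{equation}\label{rho}
\rho:=\frac{L_0N_0P\Delta Z}{\Pi}=\frac{QG_0-\text{polynomial}}{\Pi}.
\end{equation}
The second expression shows that $\rho$ is holomorphic in $\D\setminus E$. The first one and
Lemma \ref{Lstat} show that it is holomorphic on $|z|\ge1$ and $O(z^{\kappa-n-1})$. By Cauchy's
formula, $\rho$ is the integral $\rho_n$ of Lemma \ref{Lorth}. Its decay gives the orthogonality
relations of that lemma.

If $Q=0$, then $Z=0$ and $X=c/M$. Since $X$ is holomorphic at the $p$ zeros of $M$, this forces
$c=0$. Then $G$ is rational, contrary to (A1). Hence $Q\ne0$. Orthogonality now gives
$\deg Q\ge n-\kappa$, so $n-m\le2\kappa$.

Pass to a subsequence along which $\alpha_n\to\alpha\not\equiv0$ and
$\beta_n\to\beta\not\equiv0$. With $\psi_n=P/(s_n\Lambda)$, the second identity in \eqref{lin}
becomes
\[
L_0N_1W\psi_n=\Delta\alpha_n-RH_1\beta_n\,\Pi/\Lambda^2 .
\]
So $\psi_n$ converges off $E$ and a discrete set. By the maximum principle it converges locally
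uniformly in $\CC\setminus E$, to some $\psi\not\equiv0$. Call a compact subset of
$\CC\setminus E$ \emph{regular} if it avoids the zeros and poles of $\psi,W,L_0,N_0,\Delta$.

\emph{2) Size of $P$.} Choose $r>1$ such that $E\subset\{|z|<1/r\}$ and the circle $|z|=r$ is
regular. By admissibility, $z^{n-m-k}\psi_n$ is holomorphic and zero-free on $|z|\ge r$,
including infinity. Its modulus is $\asymp1$ on the circle, hence throughout. In other words,
\begin{equation}\label{refl}
|P^\#(z)|\asymp s_n|z^n\Lambda(1/z)|,\qquad |z|\le1/r .
\end{equation}
The function $\vartheta=\log|\Lambda|-ng-\log s_n$ is continuous on $\overline\CC$ and harmonic
off $E$. On $E$ we have $|\Lambda|^2=\Pi\asymp|P^\#|$ and $2g=g^\#$. Thus \eqref{refl} gives
\[
2\vartheta(x)=\vartheta(1/x)+O(1),\qquad x\in E .
\]
By the maximum principle, $2\max|\vartheta|\le\max|\vartheta|+O(1)$, so $\vartheta=O(1)$. Taking
$z=0$ in \eqref{refl} gives $s_n^2\asymp e^{-n\ell}$. Therefore, on $\CC\setminus E$,
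\begin{equation}\label{size}
|P|\asymp|\psi_n|\,e^{n(g-\ell)},\qquad |\rho|\asymp|\beta_n|\,e^{-ng}.
\end{equation}

\emph{3) Size of $Z$ and $c$.} Since $|P^\#|=|P|$ on $\T$, \eqref{rho} gives
\begin{equation}\label{ZT}
|Z|\asymp|\beta_n|\,e^{-ng}\quad\text{uniformly on }\T .
\end{equation}
The subharmonic functions $\frac1n\log|P^\#|$ are locally uniformly bounded above. By
\eqref{size}, their upper limit is at most the continuous function $g^\#-\ell$ almost everywhere.
The sub-mean inequality and Fatou's lemma make this bound locally uniform. Hence, by \eqref{rho}
and \eqref{size},
\begin{equation}\label{Zh}
|Z|\le e^{-nh+o(n)}\quad\text{on regular sets.}
\end{equation}
By \eqref{split}, $c$ is the Hermite interpolant of $-Z$ at the zeros $\zeta$ of $M$. If
$|\zeta|=1$, the zero is simple and \eqref{ZT} bounds $Z(\zeta)$. If $|\zeta|>1$, apply
\eqref{Zh} and Cauchy's estimates on arbitrarily small circles around $\zeta$. This gives
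$\|c\|\le e^{-nf_-+o(n)}$.

\emph{4) Size of the error.} On $\T$, away from the zeros of $W$, we now have
$\chi=\Delta(Z+c)/W\to0$. By \eqref{chi}, $|G-\widehat G|\asymp|Z+c|$ there. We may assume that
$f_n\to f\in(0,\infty]$ and, if $f<\infty$, that $c/\|c\|$ converges. Discard from $\T$ the zeros
of that limit, of $\beta$, of $W$ and of $g-f$. These are finitely many points. At every other
point, $Z$ and $c$ have the distinct exponents $g$ and $f$, so
$\frac1n\log|Z+c|\to-\min\{g,f\}$.
\end{proof}

\subsection{Level of the floor}

Let $p\ge1$. List the values $h(\zeta)$ at the zeros $\zeta$ of $W$, with multiplicity, and let
$f_+$ be the $p$-th largest. The zeros of $M$ are in this list, so $f_-\le f_+<\infty$. The next
result shows that the floor is really present.

\begin{theorem}\label{T2}
Assume (A1), (A2), $G=G_0$ and $p\ge1$. Suppose that every zero $\zeta$ of $W$ with $|\zeta|\ge1$
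satisfies $1/\zeta\notin E$, $\Delta(1/\zeta)\ne0$ and $U(\zeta)\ne0$. Then every sequence of PLR
models satisfies $\limsup f_n\le f_+$. Moreover, $f_n\to f_+$ if $f_-=f_+$, or if the zeros of
the polynomials $P$ do not accumulate at a zero of $W$.
\end{theorem}

\begin{proof}
Keep the subsequence of the previous proof, with $N_0=N_1=1$. On regular sets, $Z$ and $c$ tend
to zero, so $A/P\to1/\Delta$ by \eqref{chi}.

Surround each zero $\zeta\notin E$ of $W$ by a small disc $D_\zeta$. Surround $E$ by a nearby
contour $\Gamma\subset\{|z|<1/r\}$ that leaves these discs outside. Choose them symmetric about
the real axis, with $\Gamma$, $\partial D_\zeta$ and $1/\partial D_\zeta$ regular. On $\Gamma$
and on each $\partial D_\zeta$, \eqref{refl} and \eqref{size} give
\begin{equation}\label{APP}
|AP/\Pi|\asymp e^{n(h-\ell)} .
\end{equation}

Let $P_1$ and $A_1$ be the monic factors of $P$ and $A$ that carry their zeros in the sets
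$1/D_\zeta$, $|\zeta|\ge1$. Since $\psi_n\to\psi$, $A/P\to1/\Delta$ and $\Delta(1/\zeta)\ne0$,
the argument principle shows that they have the same bounded degree. If the discs are small
enough, their zeros tend to the points $1/\zeta$, which we keep off the contours. Put
\[
T=\Upsilon A\,P_1^\#/A_1,\qquad
\Upsilon=\prod_{W(\zeta)=0,\ h(\zeta)>f_+}(z-\zeta),
\]
with multiplicities. Then $T$ is a polynomial of degree at most $m+p-1$. The ratio $T/A$ is
bounded on the contours. On $E$ it has constant sign and modulus $\asymp1$. Applying \eqref{sz}
to $|A/\Lambda|$ at a regular point, where $|A/\Lambda|\asymp s_n$, we obtain
\begin{equation}\label{low}
\Bigl|\frac1{2\pi i}\oint_\Gamma\frac{T(AG-B)}{\Pi}\,dz\Bigr|
=\Bigl|\int\frac{TA\,d\mu}{\Pi}\Bigr|\asymp\int\frac{A^2d\mu}{\Pi}\ge C^{-1}e^{-n\ell}.
\end{equation}

The integrand on the left is $I_Z+I_c$, where
\[
I_Z=\frac{TP\Delta Z}{W\Pi},\qquad I_c=\frac{TP\Delta c}{W\Pi}.
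\]
The sum is holomorphic in every $D_\zeta$, because $P_1^\#$ cancels the zeros of $\Pi$ there. Off
$E$, the term $I_Z$ has poles only at zeros of $W/\Upsilon$. This follows from Lemma \ref{Lstat}
for $|z|\ge1$, and from $I_Z=T(AG-B)/\Pi-I_c$ in $\D$. At infinity,
$I_Z=O(z^{m-n-2})=O(z^{-2})$. Summing over the zeros with $h(\zeta)\le f_+$, we get
\[
\oint_\Gamma I_Z=-\sum\oint_{\partial D_\zeta}I_Z=\sum\oint_{\partial D_\zeta}I_c .
\]
Thus the left side of \eqref{low} consists of integrals of $I_c$ alone. Given $\epsilon>0$, the
contours involved can be chosen so that $h\le f_++\epsilon$ on them. Then \eqref{APP} and
\eqref{low} give $1\le C\|c\|e^{n(f_++\epsilon)}$, which proves $\limsup f_n\le f_+$. The case
$f_-=f_+$ follows from Theorem \ref{T1}.

Suppose finally that $P$ has no zeros in a fixed neighbourhood of the zeros of $W$. Then $A/P$
converges throughout each $D_\zeta$, so $\Delta(\zeta)\ne0$. Hence $Z+c=W\chi/\Delta$ vanishes at
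$\zeta$ to at least the order of $W$. Interpolating at $p$ zeros with $h(\zeta)\ge f_+$ and using
\eqref{Zh} gives $\|c\|\le e^{-nf_++o(n)}$.
\end{proof}

\section{Comparison with PEM and with the EPE criterion}

Let $\eta$ be the Green equilibrium measure of $E$ in $\D$. It is the probability measure with
density proportional to $[(x-a)(b-x)(1-ax)(1-bx)]^{-1/2}$, and
\begin{equation}\label{eta}
\int\log\Bigl|\frac{1-xz}{z-x}\Bigr|\,d\eta(x)\le\frac\gamma2\quad\text{in $\D$, with equality on }E .
\end{equation}
Here $\gamma=\pi\mathbf K(\sqrt{1-r_0^2})/\mathbf K(r_0)$, where $r_0=(b-a)/(1-ab)$ and
$\mathbf K$ is the complete elliptic integral of the first kind, as a function of the modulus.
Let $\widehat\eta$ be the measure on $\T$ obtained by averaging the Poisson kernel against
$\eta$. It has a continuous positive density.

We use Gonchar's theorem (\cite{Gon}; see also \cite[Ch.~6]{ST}): there are real rational
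functions of degree at most $n$ that approximate $G_0$ uniformly on $|z|\ge1$ with error
$e^{-n\gamma+o(n)}$. The next lemma is a logarithmic form of the matching lower bound. It limits
the average accuracy of any model.

\begin{lemma}\label{Lwater}
Assume (A1).
\begin{itemize}
\item[(a)] Every rational $\widehat G$ of degree at most $n$ satisfies
$\int\log|G-\widehat G|\,d\widehat\eta\ge-n\gamma-C$.
\item[(b)] $\int g\,d\widehat\eta=\gamma$. Hence $\min_\T g<\gamma<\max_\T g$.
\item[(c)] Let $\mathcal E>0$ be continuous on $\T$ with $\int\mathcal E\,d\widehat\eta=\gamma$.
If the positive part of $v_n=\frac1n\log|G-\widehat G_n|+\mathcal E$ tends to zero in measure,
then the models $\widehat G_n$ have bias exponent $\mathcal E$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Replacing $\widehat G$ by $(\widehat G-H_2)/H_1$ changes the degree by a bounded amount, so
we may assume $G=G_0$. Let $\mathcal B$ be the real Blaschke product whose zeros are the poles of
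$\widehat G$ in $\D$. Let $\mathcal O$ be the outer function in $\D$ with $\mathcal O(0)>0$ and
$|\mathcal O|=1/|G_0-\widehat G|$ on $\T$. The product $\mathcal O(G_0-\widehat G)$ is continuous
up to $\T$, and
\[
\int \mathcal O\mathcal B^2d\mu
=\frac1{2\pi i}\oint_\T \mathcal O\mathcal B^2(G_0-\widehat G)\,dz\le1 .
\]
Jensen's inequality and \eqref{eta} give
\[
0\ge\int\log\frac{\mathcal O\mathcal B^2\mu'}{\eta'}\,d\eta
\ge-\int\log|G_0-\widehat G|\,d\widehat\eta-n\gamma-C .
\]

(b) Since $g^\#$ is harmonic in $\D$ and equals $2g$ on $E$, we have
$\int g\,d\widehat\eta=\int g^\#d\eta=2\int(g^\#-g)\,d\eta$. This equals $\gamma$ by \eqref{pot}
and \eqref{eta}.

(c) The functions $\log(|z-\zeta|/\max\{1,|\zeta|\})$, $\zeta\in\CC$, are bounded in $L^2(\T)$.
So $\frac1n\log|\widehat G_n|$ is a constant plus a term bounded in $L^2$. The constant is
bounded above, since $|\widehat G_n|\le|G|+1$ on at least half of $\T$ for large $n$. Hence
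$v_n^+$ is bounded in $L^2$ and tends to zero in $L^1$. By (a), $v_n^-$ also tends to zero in
$L^1$.
\end{proof}

\begin{theorem}\label{T3}
Under (A1) and (A2), PEM models have bias exponent $\gamma$, and EPE models have bias exponent
$g$.
\end{theorem}

\begin{proof}
\emph{PEM.} In $G=H_1G_0+H_2$, replace $G_0$ by a Gonchar approximant of degree $n-\deg N_0$,
with its value at infinity subtracted. The result differs from $G$ by a function that is
holomorphic and at most $e^{-n\gamma+o(n)}$ in modulus on $|z|\ge1$. By (A2) and the small-gain
theorem, it is admissible for large $n$. Hence PEM models satisfy
$\|X\|_{L^2}\le e^{-n\gamma+o(n)}$. Chebyshev's inequality, \eqref{X} and \eqref{chi} show that
Lemma \ref{Lwater}(c) applies with $\mathcal E=\gamma$.

\emph{EPE.} Take a PLR model $B_0/A_0$ of order $n-\deg N_0$ for the plant $G_0$, in open loop
with $L=F=1$. It exists by the Appendix. By \eqref{size} and \eqref{ZT},
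$|A_0G_0-B_0|\le Ce^{-n\ell}$ on $\T$. Multiply the pair $(N_0A_0,\,N_1B_0+N_2A_0)$ by a power of
$z$ to reach order $n$. This shows that $\min J\le Ce^{-2n\ell}$.

Let $(A,B)$ minimize $J$. Let $\mathcal O$ be the polynomial without zeros in $\D$ such that
$\mathcal O(0)>0$ and $|\mathcal O|=|A|$ on $\T$. Since $|LF/\Delta|\asymp|M|$ on $\T$,
\[
\int\frac{A^2}{\mathcal O}\,M^2N_1^2\,d\mu
=\frac1{2\pi i}\oint_\T\frac A{\mathcal O}\,M^2N_1N_0\,(AG-B)\,dz\le Ce^{-n\ell}.
\]
Put $\Psi=|A|e^{-n(g-\ell)}$ and $\Psi_{\max}=\max_\T\Psi$. The maximum principle in $\D$ gives
$\mathcal O\le\Psi_{\max}e^{n(g^\#-\ell)}=\Psi_{\max}e^{n(2g-\ell)}$ on $E$. Therefore
$\int\Psi^2M^2N_1^2\,d\mu\le C\Psi_{\max}$.

The measure $M^2N_1^2\mu$ satisfies Szeg\H{o}'s condition, so \eqref{sz} gives
$\Psi_{\max}^2\le C\Psi_{\max}$. Thus $\Psi\le C$ on $\T$, while the mean of $\log\Psi$ over $\T$
is at least $\log\Psi(\infty)=0$. Hence $\frac1n\log|A|\to g-\ell$ in $L^1(\T)$. Together with the
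bound on $J$, this shows that Lemma \ref{Lwater}(c) applies with $\mathcal E=g$.
\end{proof}

Theorems \ref{T1}--\ref{T3} have the following consequences.
\begin{itemize}
\item PLR and EPE models have the same bias exponent if and only if $\liminf f_n\ge\max_\T g$.
\item In that case, if $a\ge0$, there is exactly one $\omega_c\in(0,\pi)$ with
$g(e^{i\omega_c})=\gamma$. PLR is exponentially more accurate than PEM above $\omega_c$, and
exponentially less accurate below. This proves the high-frequency advantage stated in
\cite{VB18}, for these plants and experiments.
\item If $f_n\to f<\max_\T g$, then \eqref{size} and $AG-B=P\Delta(Z+c)/W$ show that $J$ at the
PLR model exceeds its minimum by a factor of at least $e^{2n(\max_\T g-f)-o(n)}$.
\item If $\limsup f_n<\gamma$, PLR is exponentially less accurate than PEM outside a set of
frequencies whose measure tends to zero.
\item A fixed regressor filter acts on the bias exponent only through the floor. If $1/L$ is
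stable, the choice $F=1/L$ removes the floor, and it requires no knowledge of the plant.
\end{itemize}

\section{Plants with arbitrary branch points}

In this section (A1) is replaced by the following assumption. It covers every irrational
algebraic transfer function that is stable and strictly proper.
\begin{itemize}
\item[(A1$'$)] $G$ is real, holomorphic on $|z|\ge1$ and zero at infinity. It continues
meromorphically along every path in $\D$ that avoids a finite nonempty set of branch points.
\end{itemize}
A \emph{cut} is a compact set $K\subset\D$ with connected complement, on which complement $G$ is
meromorphic and single-valued. Put
\[
I(\lambda)=-\iint\log|z-x|\,d\lambda\,d\lambda,\qquad
\langle\lambda,\nu\rangle=-\iint\log|1-z\bar x|\,d\lambda(z)\,d\nu(x).
\]
For a signed measure $\delta$ of finite energy with compact support in $\D$, positivity of the
Green energy gives
$I(\delta)\ge\langle\delta,\delta\rangle=\sum_{j\ge1}\frac1j|\int z^jd\delta|^2$. For a
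probability measure $\nu$ on $\overline\D$ let
\[
\mathcal J_K(\nu)=\min_\lambda\bigl\{I(\lambda)-\langle\lambda,\nu\rangle+\tfrac12\langle\nu,\nu\rangle\bigr\},
\]
where $\lambda$ runs over probability measures on $K$. The last term depends on neither $\lambda$
nor $K$, and is dropped if it is infinite. We use three results of Baratchart, Stahl and
Yattselev \cite{BSY}. The first two are specialized to the measure $(\delta_0+\nu)/2$.
\begin{itemize}
\item[(B1)] Some cut $\Gamma_\nu$, a finite union of analytic arcs, maximizes $\mathcal J_K(\nu)$
over all cuts (Theorem 12). Let $\lambda$ be the minimizing measure on it.
\item[(B2)] Let $B_n/A_n$ be diagonal multipoint Pad\'e approximants of $G$, with $2n$ nodes in
$|z|\ge1$ whose reflections in $\T$ have limit distribution $(\delta_0+\nu)/2$. Then the measures
with mass $1/n$ at each zero of $A_n$ tend to $\lambda$. Off $\Gamma_\nu$ and the reflected
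support of $\nu$, $-\frac1n\log|G-B_n/A_n|$ tends in capacity to the positive function
\[
\ell+2\int\log|z-x|\,d\lambda(x)-\int\log|1-z\bar x|\,d\nu(x),
\]
where the constant $\ell$ makes it vanish on $\Gamma_\nu$ (Theorem 14 and its proof, based on
\cite{GR}).
\item[(B3)] The best stable $L^2(\T)$ approximants, which are the PEM minimizers for a white
open-loop input, have the constant bias exponent
$\gamma=2\max_K\min_\lambda\{I(\lambda)-\langle\lambda,\lambda\rangle\}$. The maximum is attained
on a finite union $K_0$ of analytic arcs (Theorems S and 7).
\end{itemize}

\begin{theorem}\label{T4}
Under (A1$'$) there is a real-analytic function $g$ on $\T$, depending only on $G$, with the
following property. If (A2) holds with $p=0$ and $S$ has no zero in $|z|>1$, every sequence of
PLR models has bias exponent $g$. Moreover,
\[
\min_\T g<\gamma<\frac1{2\pi}\int_{-\pi}^\pi g(e^{i\omega})\,d\omega .
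\]
\end{theorem}

\begin{proof}
By Lemma \ref{Lstat}, $(AG-B)/\Pi$ is holomorphic on $|z|\ge1$ and $O(z^{-n-1})$. So $B/A$ is the
$n$-th multipoint Pad\'e approximant with nodes at the zeros of $\Pi$ and at infinity. Along a
subsequence, the zeros of $z^{n-m}P$ have a limit distribution $\nu$, and (B2) applies.

It gives $m/n\to1$, and $P/A=S+R\widehat G\to\Delta\not\equiv0$ in capacity in
$\D\setminus\Gamma_\nu$. The potentials of $\nu$ and $\lambda$ thus agree almost everywhere in
$\D$, so $\nu=\lambda$. Along this subsequence the bias exponent is
$g=\ell+\int\log|z-x|\,d\lambda$, whose mean over $\T$ is $\ell$. Integrating the function in
(B2) against $\lambda$ gives $\ell=2\mathcal J_{\Gamma_\lambda}(\lambda)$.

Let $(\Gamma_j,\lambda_j,\ell_j)$, $j=1,2$, be two such limits, possibly from different
experiments, and put $\delta=\lambda_1-\lambda_2$. Let $\lambda_2+d$ attain
$\mathcal J_{\Gamma_2}(\lambda_1)$. Use (B1) and expand about the minimizer $\lambda_2$:
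\[
\frac{\ell_1}2\ge\mathcal J_{\Gamma_2}(\lambda_1)
\ge\frac{\ell_2}2+I(d)-\langle d,\delta\rangle+\frac12\langle\delta,\delta\rangle
\ge\frac{\ell_2}2+\frac14\langle\delta,\delta\rangle .
\]
By symmetry, $\ell_1=\ell_2$ and all moments of $\delta$ vanish. So the two limits give the same
$g$ on $\T$. At least one limit exists, by the Appendix.

If $\lambda'$ attains $\mathcal J_{K_0}(\lambda)$, then
\[
\ell/2\ge\mathcal J_{K_0}(\lambda)\ge I(\lambda')-\tfrac12\langle\lambda',\lambda'\rangle
\ge\gamma/2+\tfrac12\langle\lambda',\lambda'\rangle .
\]
The last term is positive. Otherwise $\lambda'$ would have the potential of $\delta_0$ off $K_0$,
hence equal $\delta_0$, which has infinite energy. Thus $\ell>\gamma$.

Finally, repeat the computation of Lemma \ref{Lwater}(b) with the Green equilibrium measure
$\eta$ of $\Gamma_\lambda$. It gives
$\int g\,d\widehat\eta=2(I(\eta)-\langle\eta,\eta\rangle)\le\gamma$. Since $g\not\equiv\gamma$, we
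conclude that $\min_\T g<\gamma$.
\end{proof}

\section{An example}

We return to (A1) and first compute $g$. Map $\mathcal D$ conformally onto the half-plane
$\operatorname{Re}\tau>0$, symmetrically about the real axis. Send the interior and the boundary
preimage of $z=-1$ to $\tau=1$ and $\tau=\infty$ respectively. The function $(1-z)/(1+z)$ is
imaginary on the boundary, so Schwarz reflection gives
\[
\frac{1-z}{1+z}=c_1\,\frac{\tau(\tau^2-c_2)}{\tau^2-1},\qquad
g(z)=\log\Bigl|\frac{\tau(z)+\tau(\infty)}{\tau(z)-\tau(\infty)}\Bigr| .
\]
For $|z|\ge1$, $\tau(z)$ is the only root with positive real part. The constants $c_1,c_2$ are
fixed by the critical values $(1-a)/(1+a)$ and $(1-b)/(1+b)$. For $E=[0,0.9]$ one finds
$c_1\approx0.4528$, $c_2\approx0.4040$, $\tau(\infty)\approx0.9090$ and $\omega_c\approx0.57$.

Let $G=G_0$, with $a\ge0$, be stabilized by a first-order controller with $S=z-\sigma$,
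$b<\sigma\le1$ and $R(\sigma)\ne0$. The value $\sigma=1$ is a PI controller. Use CLOE, so that
$F=1$.
\begin{itemize}
\item If white noise is added in the controller equation, then $L=1$ and $p=0$. The bias exponent
is $g$.
\item If white noise is added at the plant input, as in the simulation of \cite{VB18}, then
$M=1-\sigma z$ and $W=(1-\sigma z)(z-\sigma)^2$. Since
$\Delta(\sigma)=R(\sigma)G_0(\sigma)\ne0$, Theorem \ref{T2} applies. Lemma \ref{Lg} gives
$f_-=f_+=h(1/\sigma)$, so the bias exponent is $\min\{g,h(1/\sigma)\}$.
\end{itemize}
As $\sigma\to1$, $h(1/\sigma)$ tends to $g(1)=\min_\T g<\gamma$. So for $\sigma$ near $1$, the
second experiment makes CLOE exponentially worse than PEM over the whole frequency range, although
the EPE criterion predicts an advantage above $\omega_c$. PLR models exist for all large $n$ when
$\sigma<1$. For $\sigma=1$ we have not proved existence, and the statements apply to any that
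exist. Table 1 lists values of the formulas; they are not simulation results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Model & Bias exponent & Value at $0$ & Value at $\pi$\\
\hline
PEM, either experiment & $\gamma$ & 2.28 & 2.28\\
EPE, either experiment & $g$ & 1.73 & 3.04\\
CLOE, first experiment & $g$ & 1.73 & 3.04\\
CLOE, second experiment, $\sigma=0.98$ & $\min\{g,h(1/\sigma)\}$ & 1.73 & 1.92\\
CLOE, second experiment, $\sigma=1$ & $g(1)$ & 1.73 & 1.73\\
\hline
\end{tabular}
\caption{Bias exponents for $E=[0,0.9]$. One unit is about $8.7$ dB per model order.}
\end{table}

\section{Conclusion}

For plants with a diffusive part, the high-order bias of output error PLR follows an explicit
profile, cut off by a floor. Without the floor, PLR has the same $\widehat\eta$-average exponent
as PEM and distributes it differently, exactly as the EPE criterion predicts. When the floor is
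reached, accuracy is lost with no gain elsewhere, and the criterion does not detect the loss. If
the excitation filter has a stable inverse, applying that inverse to the regressor removes the
floor. ARMAX schemes are not covered here, and a lower bound on the error floor is proved only
for purely diffusive plants.

\appendix
\section*{Appendix}

The following result is a closed-loop counterpart of the existence theorem of \cite{RMA}.

\begin{proposition}
Assume (A2), and that $S,L,F$ have no zero in $|z|\ge1$. Then a PLR model of order $n$ exists for
every large $n$.
\end{proposition}

\begin{proof}
Identify signals with their transfer functions from $w$. Inner products $(\cdot,\cdot)$, norms
and unmarked integrals refer to normalized Lebesgue measure on $\T$. Let
$\theta\in\mathbb R^{2n}$ list the coefficients of $(A,B)$. Put $Y=z^kLG/\Delta$,
$\widehat Y=z^kLB/P$ and
\[
V=z^{-n}P/S=1+\theta^T\Xi,\qquad \Xi=(z^{-j},\,z^{-j}R/S)_{1\le j\le n}.
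\]
The regressor $\phi(t-1)$ is $\phi=\phi^0-\Xi\widehat Y$, with $\phi^0$ independent of $\theta$,
and $\widehat Y=\theta^T\phi$. For $0\le\epsilon\le1$ define
\[
\mathbf f_\epsilon(\theta)=(F\phi,\,Y-\widehat Y)+\epsilon\int F\,\Xi/|V|^2 .
\]
We seek an admissible zero of $\mathbf f_0$.

For large $n$, truncating the expansion of $1/F$ gives a monic $A_0$ of degree $n$ with
$|z^{-n}A_0F-1|\le\frac12$ on $|z|\ge1$. The parameter $\theta_0=(A_0,0)$ is admissible. We have
$(\theta_0-\theta)^T\phi=-z^{-n}A_0\widehat Y$ and $(\theta_0-\theta)^T\Xi=z^{-n}A_0-V$. Hence
\[
(\theta_0-\theta)^T\mathbf f_\epsilon\ge\tfrac12\|\widehat Y\|^2-\tfrac32\|\widehat Y\|\,\|Y\|
+\epsilon\bigl(\tfrac12\|1/V\|^2-\|F\|\,\|1/V\|\bigr).
\]
At the boundary of the admissible set, $\|1/V\|\to\infty$. If $\theta\to\infty$ within this set,
then $P$ stays bounded, so $B$ and $\|\widehat Y\|$ tend to infinity. For $\epsilon>0$, the open
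set $\{(\theta_0-\theta)^T\mathbf f_\epsilon<1\}$ is therefore relatively compact in the
admissible set, and it contains $\theta_0$. On its boundary, the linear homotopy from
$\mathbf f_\epsilon$ to $\theta_0-\theta$ does not vanish. By Brouwer degree,
$\mathbf f_\epsilon$ has a zero $\theta_\epsilon$. At these zeros, $\theta_\epsilon$,
$\|\widehat Y\|$ and $\epsilon\|1/V\|^2$ are bounded.

Let $\epsilon\to0$ along a subsequence such that $\theta_\epsilon\to(A,B)$ and
$\widehat Y_\epsilon\to\widehat Y=z^kLB/P$ weakly in $L^2$. Let $D$, of degree $d$, be the monic
factor of $P$ that carries its zeros on $\T$. Since $\widehat Y\in L^2$, $D$ divides $B$, and
hence $A$. We may also assume that the densities
$|\widehat Y_\epsilon|^2+\epsilon/|V_\epsilon|^2$ converge as measures to $|\widehat Y|^2$ plus a
measure $\nu\ge0$ carried by the zeros of $D$. The parameter $\theta'=z^d(A,B)/D$ is admissible
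and produces the same $\widehat Y$. Passing to the limit gives
\[
\mathbf f_0(\theta')+\int F\,\Xi\,d\nu=0 .
\]
For $\deg N<d$, the increment $\delta\theta=N\cdot(A,B)/D$ satisfies $\delta\theta^T\phi=0$ and
$\delta\theta^T\Xi=z^{-d}NV_{\theta'}$. Thus $\int Fz^{-d}NV_{\theta'}\,d\nu=0$. By
interpolation, choose a real $N$ for which this integrand equals $1$ at the zeros of $D$. Then
$\nu=0$, and $\mathbf f_0(\theta')=0$.
\end{proof}

\end{document}
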